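# A short analysis of semidefinite rounding for maximum cut with limited unbalance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galbiati and Maffioli gave a randomized approximation algorithm for finding a heaviest cut, in an $n$-vertex graph with nonnegative weights, whose shores differ in size by at most $B$. We give a short proof of their main theorem, for the same algorithm and under the same conventions: $(n+B)/2$ is an integer and the semidefinite computations are exact. The proof divides the expected weight of a rounded cut by the expected loss factor of rebalancing. Both of their approximation ratios then follow from one application of the arithmetic–geometric mean inequality. The proof also shows that $\lceil\log_2(1/\epsilon)\rceil$ roundings suffice in place of $\frac1\epsilon\log\frac1\epsilon$, and it improves their guarantee for large unbalance.

*Keywords:* Maximum cut; Limited unbalance; Max Bisection; Semidefinite programming; Randomized rounding

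## 1. Introduction

Let $G=(V,E)$ be an undirected graph with $n$ vertices and edge weights $w_{ij}\ge 0$, and let $0\le B<n$. A cut is *feasible* if the sizes of its shores differ by at most $B$. The problem Maximum Cut with Limited Unbalance (MaxCUT-LU) asks for a feasible cut of largest weight. As $\eta=B/n$ grows from $0$ to $1$, it passes from Max Bisection to the maximum cut problem, which Goemans and Williamson [4] approximate within $\alpha_0>0.87856$.

Galbiati and Maffioli [3] extended to MaxCUT-LU the $0.699$-approximation algorithm of Ye [10] for Max Bisection. Their algorithm rounds a semidefinite relaxation several times, rebalances each cut, and keeps the best. Their main theorem [3, Theorem 8] guarantees one of two ratios, depending on $\eta$.

Its proof follows a scheme of Frieze and Jerrum [2], which is also used in [10] and in recent work such as [9]. Weight and balance are added, with a multiplier $\gamma$, to form an auxiliary random variable, and a tail estimate shows that some rounding makes this variable large. In [3] this leads to two lower bounds. Each is minimized over the size of the shore, the two resulting curves are compared, and their minimum is maximized over $\gamma$.

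Here we prove the theorem without that scheme. Rebalancing divides the weight of a cut by at most an explicit factor $L\in[1,2]$. We show that the expected weight of the best rebalanced cut is at least the expected weight of one rounded cut divided by $E[L]$, up to a relative error that halves with every repetition. A one-line estimate of $E[L]$ then gives both ratios. These two steps replace Theorems 4 and 5, Corollary 6, Lemma 7 and the tail estimate of [3]. Our result is Theorem 5, and Corollary 6 rewrites it in the notation of [3]. Theorem 7 is a by-product for $\eta\ge1/2$.

The algorithm and the elementary estimates in Lemmas 2 and 3 come from [3], which builds on [2,4,10]; we prove both lemmas again. The remaining tools are familiar from other settings. Comparing two random quantities through the quotient of their means is a standard averaging device. The recurrence in Lemma 4 has the form known from the analysis of greedy algorithms [6]. Bounding a piecewise linear function by a parabola is classical in moment problems (see e.g. [8]). We know of no earlier analysis of this algorithm, or of Ye's, along these lines.

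Better ratios are available from other algorithms, based on the Lasserre hierarchy. Following Raghavendra and Tan [7], the ratio $0.8776$ is reached for Max Bisection in [1]. The ratio $0.858-\epsilon$ is reached for every prescribed shore size in [5], and hence for MaxCUT-LU by trying all feasible sizes. These results need much larger relaxations, a conditioning step and computer-assisted inequalities. Our aim is a simple proof, and we claim no record ratio.

Section 2 recalls the relaxation and Section 3 proves the main theorem. Section 4 treats large unbalance, and Section 5 concludes.

## 2. The formulation

We write $w(S)$ for the weight of the cut $(S,V\setminus S)$ and $w^*$ for the largest weight of a feasible cut, and we set $w_{ij}=0$ on non-edges. We take $m=(n+B)/2$ to be an integer, as the rebalancing step of [3] also requires. In any instance having a feasible cut, this can be arranged by lowering $B$ without changing the feasible cuts.

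The relaxation is

$$\max\Big\{\frac14\sum_{i,j}w_{ij}(1-X_{ij})\ :\ \sum_{i,j}X_{ij}\le B^2,\quad X_{ii}=1\ \ (i\in V),\quad X\succeq0\Big\}.\tag{1}$$

A feasible cut with sign vector $x\in\{-1,1\}^n$ gives the solution $X_{ij}=x_ix_j$, whose value is the weight of the cut. The optimum of (1) is therefore at least $w^*$. As in [3], the analysis treats the solution of (1) and the subsequent real arithmetic as exact.

The only fact that we quote in proving the main theorem is the hyperplane formula [4]. If $\mathbf v,\mathbf v'$ are unit vectors and $\mathbf r$ is uniform on the unit sphere, then

$$\Pr\{\operatorname{sgn}(\mathbf r\cdot\mathbf v)\ne\operatorname{sgn}(\mathbf r\cdot\mathbf v')\}=\frac1\pi\arccos(\mathbf v\cdot\mathbf v').\tag{2}$$

## 3. The algorithm and its analysis

The following is Algorithm 1 of [3], except that we also allow $\theta=1$.

**Algorithm 1.** The parameters are $\theta\in[0,1]$ and an integer $k\ge1$.

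1. Find an optimal solution $\widetilde X$ of (1).
2. Find unit vectors $\mathbf v_1,\dots,\mathbf v_n$ with Gram matrix $\theta\widetilde X+(1-\theta)I$.
3. Perform $k$ independent rounds of the following steps.
   - Draw $\mathbf r$ uniformly from the unit sphere and put $x_i=\operatorname{sgn}(\mathbf r\cdot\mathbf v_i)$. Let $S$ be a larger shore of the cut defined by $x$.
   - If $|S|\le m$, put $\widetilde S=S$. Otherwise *rebalance*: let $\widetilde S$ consist of the $m$ vertices $i\in S$ with the largest contributions $\sum_{j\notin S}w_{ij}$.
4. Return as $S_R$ a set $\widetilde S$ with the largest value of $w(\widetilde S)$.

Each $\widetilde S$ defines a feasible cut, since $n/2\le|\widetilde S|\le m$.

Put $p(y)=\frac2\pi\arccos(\theta y)=1-\frac2\pi\arcsin(\theta y)$. The quantities called $\alpha(\theta)$, $b(\theta)$, $c(\theta)$ and $\beta(\theta,\eta)$ in [3] are

$$\alpha=\min_{-1\le y<1}\frac{p(y)}{1-y},\qquad b=p(1),\qquad c=\min_{-1\le y<1}\frac{p(y)-b}{1-y},\qquad \beta=\Big(1-\frac1n\Big)\frac b{1-\eta^2}+c.$$

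They are nonnegative, and by definition

$$p(y)\ge\alpha(1-y),\qquad p(y)\ge b+c(1-y)\qquad(-1\le y\le1).\tag{3}$$

For a single round, define the *unbalance* $u$ and the *loss factor* $L$ by

$$u=\frac{2|S|-n}{n}=\frac1n\Big|\sum_ix_i\Big|\in[0,1],\qquad L=\frac{1+\max(u,\eta)}{1+\eta}\in[1,2].$$

**Lemma 2.** *In each round, $E[w(S)]\ge\alpha w^*$ and $E[u^2]\le1-\beta(1-\eta^2)$.*

**Proof.** By (2), $E[1-x_ix_j]=p(\widetilde X_{ij})$ for $i\ne j$. Summing and applying (3), we get

$$E[w(S)]=\frac14\sum_{i\ne j}w_{ij}\,p(\widetilde X_{ij})\ge\frac\alpha4\sum_{i,j}w_{ij}(1-\widetilde X_{ij})\ge\alpha w^*.$$

Likewise, since $\sum_{i\ne j}(1-\widetilde X_{ij})=n^2-\sum_{i,j}\widetilde X_{ij}\ge n^2-B^2$,

$$n^2E[1-u^2]=\sum_{i\ne j}p(\widetilde X_{ij})\ge(n^2-n)b+(n^2-B^2)c=n^2\beta(1-\eta^2).\qquad\blacksquare$$

**Lemma 3.** *In each round, $w(S)\le L\,w(\widetilde S)$.*

**Proof.** If $|S|\le m$, then $\widetilde S=S$ and $L=1$. Otherwise $L=(1+u)/(1+\eta)=|S|/m$. The contributions of the vertices of $S$ add up to $w(S)$, so the $m$ largest add up to at least $w(S)/L$. All the edges that these count still cross the new cut. $\blacksquare$

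The next lemma is the central step. It holds however $w(S)$ and $L$ are correlated, because $L$ is independent of the best cut of the *earlier* rounds.

**Lemma 4.** *The output of Algorithm 1 satisfies*

$$E[w(S_R)]\ge(1-2^{-k})\,\frac{\alpha w^*}{E[L]}.$$

**Proof.** Let $S_h,L_h$ be the values of $S,L$ in round $h$. Let $W_h$ be the largest value of $w(\widetilde S)$ in the first $h$ rounds, with $W_0=0$. By Lemma 3, and because $L_h\le2$ and $W_h\ge W_{h-1}$,

$$w(S_h)\le L_hW_h\le L_hW_{h-1}+2(W_h-W_{h-1}).$$

Put $a_h=E[W_h]$, $\mu=E[L]$ and $T=\alpha w^*/\mu$. Take expectations, using Lemma 2 and the independence of $L_h$ and $W_{h-1}$. This gives $\mu T\le\mu a_{h-1}+2(a_h-a_{h-1})$, that is,

$$T-a_h\le(1-\mu/2)(T-a_{h-1}).$$

Since $0\le1-\mu/2\le1/2$ and $a_0=0$, we obtain $T-a_k\le(1-\mu/2)^kT\le2^{-k}T$. $\blacksquare$

It remains to estimate $E[L]$.

**Theorem 5.** *Let $0\le\eta<1$, and let $\sigma>0$ satisfy $\sigma^2\ge1-\beta(1-\eta^2)$. Then Algorithm 1 returns a feasible cut with $E[w(S_R)]\ge(1-2^{-k})\,\rho(\sigma)\,w^*$, where*

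$$\rho(\sigma)=\frac{\alpha(1+\eta)}{1+\sigma}\quad\text{if }\sigma\ge2\eta,\qquad\qquad\rho(\sigma)=\frac{\alpha(1+\eta)}{1+\eta+\sigma^2/(4\eta)}\quad\text{if }\sigma\le2\eta.$$

**Proof.** Put $t=\max(\sigma,2\eta)$. The quantity $(u^2+t^2)/(2t)$ is at least $u$ by the arithmetic–geometric mean inequality, and it is also at least $t/2\ge\eta$. Since $E[u^2]\le\sigma^2$ by Lemma 2,

$$(1+\eta)\,E[L]=1+E[\max(u,\eta)]\le1+\frac{\sigma^2+t^2}{2t}.$$

The right side equals $1+\sigma$ if $t=\sigma$, and $1+\eta+\sigma^2/(4\eta)$ if $t=2\eta$. Now apply Lemma 4. $\blacksquare$

### 3.1. The choice of the parameters

The ratios in [3] involve an accuracy parameter $\epsilon$ and are derived under the standing assumption $\eta<\sqrt{2/3}$. They follow from Theorem 5 by substitution.

**Corollary 6.** *Let $\eta<\sqrt{2/3}$, $0\le\theta<1$, $0<\epsilon<1$ and $k\ge\log_2(1/\epsilon)$. Put $\beta'=\beta(1-\epsilon)$ and*

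$$\rho_1=\frac{\alpha}{\beta(1-\eta)}\Big(1-\sqrt{1-\beta'(1-\eta^2)}\Big),\qquad\rho_2=\frac{4\eta\alpha(1+\eta)(1-\epsilon)}{(1+2\eta)^2-\beta'(1-\eta^2)}.$$

*Then*

$$E[w(S_R)]\ge\rho_1w^*\quad\text{if }\eta^2\le\frac{1-\beta'}{4-\beta'},\qquad\qquad E[w(S_R)]\ge\rho_2w^*\quad\text{if }\eta^2\ge\frac{1-\beta'}{4-\beta'}.$$

**Proof.** Lemma 2 gives $\beta(1-\eta^2)\le1$. Hence $\beta'<3$, and $\sigma=\sqrt{1-\beta'(1-\eta^2)}$ meets the hypotheses of Theorem 5. After multiplication by $4-\beta'$, the two conditions on $\eta^2$ read $4\eta^2\le\sigma^2$ and $4\eta^2\ge\sigma^2$. The identities

$$1-\sigma=\frac{\beta'(1-\eta^2)}{1+\sigma},\qquad(1+2\eta)^2-\beta'(1-\eta^2)=4\eta(1+\eta)+\sigma^2$$

show that $\rho_1$ in the first case, and $\rho_2$ in the second, equals $(1-\epsilon)\rho(\sigma)$. Finally, $1-2^{-k}\ge1-\epsilon$. $\blacksquare$

Theorem 8 of [3] asserts these bounds with the smaller ratios $(1-\epsilon)\rho_1$ and $(1-\epsilon)\rho_2$. It takes $\epsilon$ small, $\theta$ maximizing the ratio, and $k\ge\frac1\epsilon\log\frac1\epsilon$. Such a $k$ is at least $\log_2(1/\epsilon)$ when $\epsilon\le1/2$, so Corollary 6 contains that theorem in full.

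The spare factor $1-\epsilon$ can be spent on the relaxation. The optimality of $\widetilde X$ is used only in the first bound of Lemma 2, so any solution of (1) of value at least $(1-\epsilon)w^*$ still gives the ratios of [3].

Since $\rho_1$ and $\rho_2$ are the same functions as in [3], the choices of $\theta$ and the numerical values in [3, Proposition 9 and Table 1] apply unchanged. For $\eta=0$, Theorem 5 gives Ye's ratio $\alpha/(1+\sqrt{1-\beta})$, up to the factor $1-2^{-k}$.

## 4. The case of large unbalance

For large $\eta$, a second algorithm is used in [3]. It rebalances a cut whose weight is at least $0.87856$ times that of a maximum cut. Its ratio $0.87856\,(1+\eta)/2$ [3, Theorem 11] follows from $L\le2/(1+\eta)$ and Lemma 3, whose proof applies to any cut. For $\eta\ge1/2$ and $k$ large enough, Algorithm 1 itself has a better guarantee.

**Theorem 7.** *If $1/2\le\eta<1$ and $\theta=1$, then Algorithm 1 returns a feasible cut with*

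$$E[w(S_R)]\ge(1-2^{-k})\,\frac{\alpha_0(1+\eta)}{2-\alpha_0(1-\eta)(1-\eta^2)}\;w^*.$$

**Proof.** For $\theta=1$ we have $b=0$, and $\alpha=c=\beta$ is by definition the Goemans–Williamson constant $\alpha_0$. Moreover $\max(u,\eta)\le\eta+(1-\eta)u^2$, because

$$\eta+(1-\eta)u^2-u=(1-u)\big(\eta-(1-\eta)u\big)\ge0$$

for $0\le u\le1$ and $\eta\ge1/2$. Lemma 2 now gives $(1+\eta)E[L]\le2-\alpha_0(1-\eta)(1-\eta^2)$, and Lemma 4 finishes the proof. $\blacksquare$

## 5. Conclusions

Up to the factor $1-2^{-k}$, Algorithm 1 achieves the ratio $\alpha/E[L]$. Each explicit guarantee above comes from placing a parabola over the function $u\mapsto\max(u,\eta)$. In Theorem 5 the parabola is tangent to the sloping part at $u=\sigma$, unless it would then dip below the flat part, in which case it is tangent at $u=2\eta$. This explains the two regimes found in [3].

The parabola in Theorem 7 also exploits the bound $u\le1$. Table 1 compares the resulting ratios with those of [3].

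**Table 1.** Ratios for large $\eta$, truncated to three decimals

| $\eta$ | 0.70 | 0.80 | 0.85 | 0.90 | 0.95 |
|---|---|---|---|---|---|
| Table 1 of [3] | 0.793 | 0.790 | 0.812 | 0.834 | 0.856 |
| Theorem 7, $k\ge12$ | 0.800 | 0.816 | 0.827 | 0.841 | 0.858 |
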